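# A cube-root law for function evaluations in weakly nonlinear complementarity problems with sufficient matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study complementarity problems for $Mz+\psi(z)$ on a known bounded box. The matrix $M$ is known, while $\psi$ is diagonal, continuous, nondecreasing and available only through evaluations. We count these evaluations; linear complementarity subproblems are solved exactly and are not charged. If $M$ is a $P_*(\kappa)$-matrix with $\kappa$ known, then $O((1+\kappa)^{1/3}\log^2(1/\varepsilon))$ evaluations give relative energy error $\varepsilon$ in every dimension. The exponent $1/3$ is optimal: in high dimension, with $\varepsilon=\kappa^{-5}$, even randomized methods need order $\kappa^{1/3}/\log^{5/3}\kappa$ evaluations. For $P$-matrices of order $n$, with polynomial conditioning and accuracy, the worst-case count is $n$ up to logarithmic factors. For bounded $\kappa$, $O(\log(1/\varepsilon))$ evaluations suffice. After a row scaling, this last case covers Fang's convergence criteria for the simplified modulus-based matrix splitting method.

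**Keywords:** nonlinear complementarity; sufficient matrix; iteration method; convergence; lower bound

**Mathematics Subject Classification:** 90C33, 65K15, 90C60

## 1. Introduction

The weakly nonlinear complementarity problem asks for $z\in R^n$ with

$$z\ge0,\qquad Az+\varphi(z)\ge0,\qquad z^{\mathrm T}(Az+\varphi(z))=0,\tag{1.1}$$

where $\varphi(z)=(\varphi_1(z_1),\dots,\varphi_n(z_n))^{\mathrm T}$. Suppose that $\varphi_i$ is continuous and its difference quotients are at least $-\bar\psi_i$. With $\bar\Psi=\mathrm{diag}(\bar\psi_i)$, put

$$M=A-\bar\Psi,\qquad \psi(z)=\varphi(z)+\bar\Psi z.$$

Each $\psi_i$ is then nondecreasing. Problem (1.1) has a unique solution for every such $\varphi$ exactly when $M$ is a $P$-matrix. Every $P$-matrix belongs to one of the classes $P_*(\kappa)$ of [1], whose union is the class of sufficient matrices [2]. The parameter $\kappa$, called the handicap, measures the failure of monotonicity.

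Modulus-based splitting methods for linear complementarity problems (LCPs) [3] were carried over to (1.1) in [4, 5]. Fang [6] did this for the simplified method (SMMS) of Wu and Li [7], which evaluates $\varphi$ once per step. The criteria in [6] require more than unique solvability, and the rates deteriorate with the conditioning. For example, the contraction bound in [6, Theorem 3.3] at the quasi-optimal parameter is $1-4(\lambda_1-\tau)/(\lambda_n+3\lambda_1)$, in the notation used there.

Piecewise linear models are classical in separable convex minimization [8], for which polynomial algorithms are given in [9, 10]. For that problem, the method of Dong, Jiang, Lee, Padmanabhan and Ye [11] uses $O(n\log(n/\varepsilon))$ sequential queries to individual components. These results need a convex objective. For $P_*(\kappa)$-LCPs, Ma, Végh and Vladu [12] recently reduced the handicap dependence of the number of Newton steps from linear to square root, with a polynomial factor in $n$. That is a different resource from the one counted here.

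We ask how many evaluations of the nonlinearity are needed by the best possible method, including on problems that no scaling makes monotone. On a known bounded box, with exact LCP solves free of charge, the answer is $\kappa^{1/3}$ up to logarithmic factors when the dimension is unrestricted and the accuracy is inverse polynomial (Theorems 3.1 and 4.1). Theorems 3.2 and 4.2 give the corresponding answer in terms of $n$. Theorem 3.3 gives the optimal dependence on the accuracy for bounded $\kappa$, and Corollary 3.1 applies it under the criteria of [6].

Section 2 describes the methods, Section 3 proves the upper bounds, and Section 4 constructs the worst-case examples.

## 2. The iteration methods

Let $\mathcal B=\prod_i[\underline z_i,\bar z_i]$ be a bounded box. We seek $z\in\mathcal B$ such that

$$\big((Mz)_i+\psi_i(z_i)\big)(\xi-z_i)\ge0\quad\text{for all }i\text{ and all }\xi\in[\underline z_i,\bar z_i].\tag{2.1}$$

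Throughout, each $\psi_i$ is continuous and nondecreasing. A solution exists by Brouwer's theorem, and $z^*$ denotes any fixed solution. A solution of (1.1) lying in $[0,\bar z]$ solves (2.1) on that box.

Write $t_\pm=\max(\pm t,0)$ and

$$E(u)=\sum_i\big(u_i(Mu)_i\big)_+,\qquad E_-(u)=\sum_i\big(u_i(Mu)_i\big)_-.$$

By definition, $M\in P_*(\kappa)$ if $E_-(u)\le KE(u)$ for all $u$, where $K=1+4\kappa$. The *energy error* of $z$ is $E(z-z^*)$. We measure it relative to

$$\Gamma=\sum_i\Gamma_i,\qquad \Gamma_i=(\bar z_i-\underline z_i)\big(\psi_i(\bar z_i)-\psi_i(\underline z_i)\big).$$

Always $E(u)\ge u^{\mathrm T}Mu$. The constant $c(M)=\min_{\|u\|_\infty=1}E(u)$ is positive exactly for $P$-matrices [13], so for them the energy error controls the distance to $z^*$.

An *evaluation* computes $\psi$ at one vector. In each coordinate we keep the *nodes* at which $\psi_i$ is known, starting with the two endpoints. One evaluation can add a node in every coordinate. Consecutive nodes bound *cells* $[a,b)$, the last cell being closed. Suppressing the coordinate index, put

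$$\langle a,b\rangle=(b-a)(\psi(b)-\psi(a)).$$

For a cell, we call this number its *area*. Bisecting a cell produces two cells, each of at most half its area.

The *model problem* is (2.1) with each $\psi_i$ replaced by its piecewise linear interpolant. It becomes an LCP on writing $z_i-\underline z_i$ as a sum of one bounded variable per cell and introducing multipliers for the upper bounds. Both operations preserve $P_*(\kappa)$, because $t\mapsto Kt_+-t_-$ is increasing and subadditive. The second operation, applied directly, also turns (2.1) into a problem (1.1) of order $2n$ with the same $\kappa$.

**The median bisection (MB) iteration method**

Choose an odd integer $m$ and an integer $\ell\ge1$. A phase has two parts.

- **(a)** Repeat $m$ times: solve the model problem and, in each coordinate, bisect the cell containing the solution.
- **(b)** In each coordinate, let $c^-$ and $c^+$ be the medians of the left and of the right endpoints of those $m$ cells. Keep bisecting any cell $[a,b)$ that has area greater than $2^{-\ell}\Gamma_i$ and satisfies either
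$$a\ge c^+,\quad m^2\langle a,b\rangle>\langle c^+,a\rangle,\qquad\text{or}\qquad b\le c^-,\quad m^2\langle a,b\rangle>\langle b,c^-\rangle.$$

After $3\ell$ phases, return a solution of the model problem.

**The graded interpolation (GI) iteration method**

Choose an integer $m\ge1$. For $k=0,1,\dots$, find a solution $x^{(k)}$ of the model problem. Then do the following in each coordinate, with lengths measured in units of $\bar z_i-\underline z_i$. Powers of two may have negative exponents.

- Put $\delta_0=1$. For $k\ge1$, let $\delta_k$ be the least power of two that is at least $\max(\delta_{k-1}/2,|x^{(k)}-x^{(k-1)}|)$.
- Put $s_k=\delta_0+\dots+\delta_k$ and $s_{-1}=0$. Let $\rho_k$ be the largest power of two having an integer multiple in $(s_{k-1},s_k]$.
- Add as nodes those points $x^{(k)}+j\varrho/m$, with integer $|j|\le3m$ and $\varrho\in\{\delta_k,\rho_k\}$, that lie in the interval.

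A GI iteration uses at most $12m+1$ evaluations. Neither method changes when $(M,\psi)$ is replaced by $(WM,W\psi)$ for a positive diagonal matrix $W$. The analysis may therefore use any such scaling, even an unknown one.

**Lemma 2.1.** *Let $x$ and $x'$ solve two problems (2.1) with the same matrix and box. Let $y$ and $y'$ be the values of the respective nonlinearities at these solutions, and put $d_i=(x_i-x_i')(y_i-y_i')$. Then*

$$E(x-x')\le\sum_i(d_i)_-.$$

*If $M\in P_*(\kappa)$, then also $\sum_i(d_i)_+\le K\sum_i(d_i)_-$.*

*Proof.* Put $u=x-x'$. Adding the two inequalities (2.1) gives $d_i\le-u_i(Mu)_i$. Hence $E(u)\le\sum(d_i)_-$ and $\sum(d_i)_+\le E_-(u)$. □

In one coordinate, let $x$ lie in the cell $[a,b)$ and have interpolated value $y$. Define

$$e=(b-x)(y-\psi(a))=(x-a)(\psi(b)-y)\le\tfrac14\langle a,b\rangle.\tag{2.2}$$

**Lemma 2.2.** *(i) For every $x'$, we have $(x'-x)(\psi(x')-y)\ge-e$. This product is nonnegative if $x'$ lies in another cell.*

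*(ii) After further nodes are added, let $x'$ lie in a cell of length $h'$, with interpolated value $y'$ and corresponding quantity $e'$. Then*

$$(x'-x)(y'-y)\ge|x'-x|\,e'/h'-e.$$

*Proof.* By symmetry, assume $x'>x$. In (i) put $y'=\psi(x')$ and $g=0$. In (ii) put $g=e'/h'$, and note that $g\le y'-\psi(a')$, where $a'$ is the left endpoint of the new cell.

If $x'$ lies beyond the old cell of $x$, then $y'-y\ge y'-\psi(b)\ge g$. Otherwise $y'-\psi(a)\ge g$ and $(x'-x)(y-\psi(a))\le e$. Both assertions follow. □

## 3. Convergence analysis

We begin with the general bound. Part (a) of a phase uses a weighted form of the certificate argument for decision trees [14]: checking a wrong candidate must reveal information about the true solution. Averaging over the candidates gains a factor $m$, and part (b) gains a further factor $m^2$.

**Theorem 3.1.** *Let $M\in P_*(\kappa)$ and $0<\varepsilon\le1/2$. Let $m$ be the least odd integer with $m^3\ge4K$, and put $\ell=\lceil\log_2(2/\varepsilon)\rceil$. The MB method returns $z$ with $E(z-z^*)\le\varepsilon\Gamma$. It solves $3m\ell+1$ model problems and uses at most*

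$$2+21m\ell^2=O\big((1+\kappa)^{1/3}\log^2(1/\varepsilon)\big)$$

*evaluations.*

*Proof.* We first count the bisections in part (b), in one coordinate. Consider the bisected cells with area in $(\alpha,2\alpha]$, where $\alpha=2^{-j}\Gamma_i$ and $1\le j\le\ell$. They are disjoint, because bisection at least halves area.

Suppose that $k$ of them lie between $c^+$ and another such cell $[a,b)$ on its right. The Cauchy–Schwarz inequality gives $\langle c^+,a\rangle\ge k^2\alpha$, so the bisection rule forces $k^2<2m^2$. Thus there are at most $3m$ of them to the right of $c^+$, and likewise to the left of $c^-$. A phase uses at most $m+6m\ell\le7m\ell$ evaluations.

Let $S_i$ and $S_i'$ be the areas of the cells containing $z_i^*$ before and after a phase, and let $S,S'$ be their sums. For the $s$th model solution $x^s$ of the phase, with interpolated values $y^s$, put

$$d_i^s=(x_i^s-z_i^*)(y_i^s-\psi_i(z_i^*)).$$

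By Lemma 2.2(i), $d_i^s<0$ only when $x_i^s$ and $z_i^*$ share a cell. Then $(d_i^s)_-$ is at most a quarter of its area, and the cell is bisected at once. Consequently $\sum_s(d_i^s)_-\le S_i/2$. Lemma 2.1 gives

$$\sum_{s,i}(d_i^s)_+\le KS/2.\tag{3.1}$$

We claim that

$$S_i'\le\max\Big\{\frac{S_i}{2},\ \frac{2}{m^3}\sum_s(d_i^s)_+,\ 2^{-\ell}\Gamma_i\Big\}.\tag{3.2}$$

If a cell bisected in part (a) contains $z_i^*$, the first bound holds. Otherwise, a majority of those cells lie on one side of $z_i^*$, say the left. Then $c^+\le z_i^*$. At least $m/2$ of the cells have right endpoint at most $c^+$, and for each of these $d_i^s\ge\langle c^+,z_i^*\rangle$.

The final cell $[a,b)$ of $z_i^*$ has $a\ge c^+$. By the stopping rule, its area is at most $2^{-\ell}\Gamma_i$ or at most

$$\frac{\langle c^+,a\rangle}{m^2}\le\frac{\langle c^+,z_i^*\rangle}{m^2}\le\frac2{m^3}\sum_s(d_i^s)_+.$$

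A majority on the right is treated in the same way with $c^-$. This proves (3.2).

Summing (3.2) and using (3.1), we obtain

$$S'\le\big(\tfrac12+K/m^3\big)S+2^{-\ell}\Gamma\le\tfrac34S+2^{-\ell}\Gamma.$$

Initially $S=\Gamma$, so $S\le5\cdot2^{-\ell}\Gamma$ after $3\ell$ phases. Lemmas 2.1 and 2.2(i) give $E(z-z^*)\le S/4\le\varepsilon\Gamma$. □

Part (a) alone gives a bound that does not involve $\kappa$.

**Theorem 3.2.** *Let $M$ be a $P$-matrix. Carry out part (a) with $m=2n\ell+1$, and let $z$ be the coordinatewise median of the model solutions. This uses $2n\ell+3$ evaluations, and*

$$\|z-z^*\|_\infty^2\le2^{-\ell}\Gamma/c(M).$$

*Proof.* If $E(x^s-z^*)>2^{-\ell}\Gamma$, then $(d_i^s)_->2^{-\ell}\Gamma_i$ for some $i$. The cell of $z_i^*$ then has area greater than $2^{-\ell}\Gamma_i$ and is bisected. This happens at most $\ell$ times per coordinate. Hence a majority of the $x^s$ satisfy the asserted bound, and so does their median. □

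For bounded $\kappa$, the GI method removes the extra logarithm in Theorem 3.1. Let $V_k$ be the sum over all coordinates of the quantities (2.2) for $x^{(k)}$, computed before the new nodes are added. It can serve as a stopping criterion.

**Theorem 3.3.** *If $M\in P_*(\kappa)$ and $m\ge16K$, the GI method satisfies*

$$E(x^{(k)}-z^*)\le V_k\le(3/4)^k\Gamma.$$

*Thus $O((1+\kappa)\log(1/\varepsilon))$ evaluations give energy error at most $\varepsilon\Gamma$.*

*Proof.* The first inequality follows from Lemmas 2.1 and 2.2(i). For the second, work first in one coordinate, scaled to have unit length and unchanged areas.

We claim that for every power of two $\varrho\in[\delta_k,1]$ there is $j\le k$ with

$$\varrho\in\{\delta_j,\rho_j\},\qquad |x^{(k)}-x^{(j)}|<2\varrho.\tag{3.3}$$

Note that $|x^{(k)}-x^{(j)}|\le s_k-s_j$. Let $j_0\le k$ be the last index with $\delta_{j_0}\ge\varrho$. Since $\delta_j$ falls by at most a factor of two per step, $\delta_{j_0}=\varrho$. If $s_k-s_{j_0}<2\varrho$, take $j=j_0$.

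Otherwise, $(s_k-2\varrho,s_k]$ contains an odd multiple of $\varrho$, which lies in $(s_{j-1},s_j]$ for some $j>j_0$. The latter interval is shorter than $\varrho$, so it contains no other multiple of $\varrho$. Hence $\rho_j=\varrho$, and (3.3) follows.

Put $x=x^{(k+1)}$, and let $\varrho$ be the least power of two that is at least $\max(\delta_k,|x-x^{(k)}|)$. By (3.3), the cell of $x$ has length $h\le\varrho/m$. Also $\delta_j\le\max(\delta_{j-1}/2,\,2|x^{(j)}-x^{(j-1)}|)$. Iterating this and applying the triangle inequality gives

$$h\le\frac1m\Big(2^{-k}+4\sum_{j=0}^k2^{j-k}|x-x^{(j)}|\Big).\tag{3.4}$$

Let $e^{(j)}$ denote (2.2) at step $j$, and let $d^{(j)}$ be the product in Lemma 2.1 for steps $j$ and $k+1$. Put $g=e^{(k+1)}/h\le\Gamma_i/4$. Lemma 2.2(ii) gives

$$0\le|x-x^{(j)}|g\le d^{(j)}+e^{(j)}.$$

In particular $\sum_i(d_i^{(j)})_-\le V_j$, so Lemma 2.1 yields $\sum_i(d_i^{(j)}+e_i^{(j)})\le KV_j$. Multiplying (3.4) by $g$ and summing over the coordinates, we find

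$$V_{k+1}\le\tfrac14Q_k,\qquad Q_k=2^{-k}\frac\Gamma{16}+\sum_{j=0}^k2^{j-k}V_j.$$

Therefore $Q_{k+1}=Q_k/2+V_{k+1}\le\frac34Q_k$. Since $Q_0\le\Gamma$ and $V_k\le Q_k$, the theorem follows. □

The order $\log(1/\varepsilon)$ is necessary for deterministic methods already when $n=1$, $M=1$ and $\mathcal B=[0,1]$. Indeed, an adversary answering $\pm1$ keeps an interval of possible solutions of length at least $2^{-T}$ after $T$ evaluations (compare [15]).

We now specialize to the criteria of [6, Theorems 3.1 and 3.2]. For a splitting $A=F-G$ and a positive diagonal $\Phi$, put $G'=G+\bar\Psi$. On taking the slope matrix to be $-\bar\Psi$, those criteria imply, respectively,

$$\rho\big(|(\Phi+F)^{-1}|(|G'|+|M-\Phi|)\big)<1,\qquad\|(\Phi+F)^{-1}\|_2(\|G'\|_2+\|M-\Phi\|_2)<1.\tag{3.5}$$

**Corollary 3.1.** *Suppose that either inequality in (3.5) holds, or that $M$ is positive definite or an $H_+$-matrix. Then there is a positive diagonal $W$ such that $WM$ is positive definite, and the GI method with $m=16$ satisfies*

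$$(x^{(k)}-z^*)^{\mathrm T}WM(x^{(k)}-z^*)\le(3/4)^k\sum_iW_{ii}\Gamma_i.$$

*Proof.* By Theorem 3.3 it suffices to find $W$. For positive definite $M$ take $W=I$; the $H_+$ case is classical [13, 16]. Observe that $\Phi+M=(\Phi+F)-G'$. The second inequality in (3.5) gives $\|(M+\Phi)u\|_2>\|(M-\Phi)u\|_2$ for $u\ne0$, so $W=\Phi$ works.

Under the first inequality, put $B_1=|(\Phi+F)^{-1}||G'|$ and $B_2=|(\Phi+F)^{-1}||M-\Phi|$. The matrix $H=(M+\Phi)^{-1}(M-\Phi)$ exists and satisfies $|H|\le(I-B_1)^{-1}B_2$. The regular splitting theorem gives $\rho(|H|)<1$, so $\|DHD^{-1}\|_2<1$ for some positive diagonal $D$ [16]. Since $H=(\Phi^{-1}M-I)(\Phi^{-1}M+I)^{-1}$, we may take $W=D^2\Phi^{-1}$. □

## 4. Worst-case examples

The lower bounds apply to every method, with unlimited computation between evaluations. They use pointer chasing (see [17]): each entry of a hidden table determines where later tables must be read. The entries are stored in small variations of $\psi$. The difficulty is to amplify these variations many times in succession while keeping the handicap small.

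We specify a problem by assigning to each variable $z_i$ an interval, a weight $w_i>0$ and a linear form $\hat z_i$, called its *partner*. We put $(Mz)_i=-w_i\hat z_i$. Unless stated otherwise, $\psi_i=0$. Condition (2.1) then requires the partner to be nonpositive at the lower endpoint, nonnegative at the upper endpoint, and zero in between.

For any group of variables, write

$$P=\sum w_i(z_i\hat z_i)_+,\qquad N=\sum w_i(z_i\hat z_i)_-.$$

For the group of all variables, $P=E_-(z)$ and $N=E(z)$.

**Example 4.1 (an amplifier).** Let $r\ge6$ and $C=2^r$. The amplifier has an input $\sigma\in R^r$ and a hidden table $\tau:\{\pm1\}^r\to\{\pm1\}$. For $k,l=1,\dots,r$, put

$$\epsilon_k=2^{-k},\qquad\omega_k=\frac{2^k}{2C-2},\qquad b_{kl}=\frac{2^{l-1}\epsilon_k}{C}.$$

Thus $\sum_k\omega_k=1$. Stage $k$ has $2r$ variables $\alpha_{kl},\beta_{kl}\in[-b_{kl},b_{kl}]$, called *currents*, and a variable $\zeta_k\in[-2,2]$. Starting from $v_0=0$, define the linear forms

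$$t_k=\frac12\sum_l(\alpha_{kl}-\beta_{kl}),\qquad h_k=\zeta_k-t_k,$$

$$v_k=(1-\epsilon_k)\Big(v_{k-1}+4C\Big(h_k+\sum_l(\alpha_{kl}+\beta_{kl})\Big)\Big).$$

The partners are

$$\hat\alpha_{kl}=\sigma_l-v_k-\alpha_{kl},\qquad\hat\beta_{kl}=-\sigma_l-v_k-\beta_{kl},\qquad\hat\zeta_k=t_k-h_k.$$

Each current has weight $1/C$, and $\zeta_k$ has weight $\omega_k\ge1/C$.

Let $f_k$ be the piecewise linear function with

$$f_k(0)=0,\qquad f_k\Big(\sum_ls_lb_{kl}\Big)=\frac{\epsilon_k}{2C}\tau(s)\quad(s\in\{\pm1\}^r),$$

extended by constants. Its nonzero nodes are consecutive odd multiples of $\epsilon_k/C$, so its slopes lie in $[-1/2,1/2]$. The nonlinearity of $\zeta_k$ is the map

$$t+f_k(t)\longmapsto\omega_k\big(t-f_k(t)\big),$$

whose slopes lie in $[0,3]$. The output is $y=\bar v/g$, where

$$\bar v=\sum_k\omega_kv_k,\qquad g=\sum_k\omega_k(1-\epsilon_k)\ge1-r/C.$$

**Lemma 4.1.** *(i) If $\sigma=0$ or $\sigma=s\in\{\pm1\}^r$, the variables can be chosen to satisfy their conditions (2.1), with $y=0$ or $y=\tau(s)$, respectively.*

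*(ii) An evaluation depends on at most $3r$ table entries, whose positions are determined by the evaluation point.*

*(iii) For arbitrary real values of the input and the variables, and any $U\ge\|\sigma\|_\infty$,*

$$y^2+\frac{P}{50r^2}\le\Big(1+\frac{3r}{C}\Big)U^2+100C^3N.\tag{4.1}$$

*Moreover, the square of each variable is at most $C^{O(1)}(U^2+N)$.*

*Proof.* (i) For $\sigma=0$, set every variable to zero. For $\sigma=s$, take $\alpha_{kl}=-\beta_{kl}=s_lb_{kl}$ and $h_k=f_k(t_k)$. Induction gives $v_k=(1-\epsilon_k)\tau(s)$. Since $b_{kl}\le\epsilon_k$, the partners of the currents have the required signs.

(ii) The solution of $t+f_k(t)=\zeta_k$ lies within $\epsilon_k/(2C)$ of $\zeta_k$. On that interval, $f_k$ depends on at most three entries.

(iii) Let $N_k$ be the contribution of stage $k$ to $N$. In estimating a stage we may assume $v_k\ge0$, since reversing all signs preserves $P$ and $N$. Let $J_+$ and $J_-$ be the sums of the positive and of the negative parts of its currents, and put $D=(t_k^2-h_k^2)_-$. Then $|t_k|\le(J_++J_-)/2$ and $|h_k|\le|t_k|+\sqrt D$. Hence

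$$(1+\epsilon_k)v_k-v_{k-1}\le4C\big(\tfrac32J_+-\tfrac12J_-+\sqrt D\big).\tag{4.2}$$

Put $H_0=U$ and $H_k=\max(H_{k-1},|v_k|)$. Suppose that $\eta=H_k-H_{k-1}>0$. The left side of (4.2) is at least $\epsilon_kH_k+\eta$, so one of two cases occurs.

- If $8C\sqrt D\ge\epsilon_kH_k+\eta$, then $H_k\eta\le16C^2D/\epsilon_k\le32C^3N_k$.
- Otherwise $12CJ_+\ge\epsilon_kH_k$. Every positive current has partner at most $-\eta$, so $N_k\ge J_+\eta/C\ge H_k\eta/(12C^3)$.

In both cases $H_k^2-H_{k-1}^2\le64C^3N_k$. With $H=H_r$, summation gives

$$H^2\le U^2+64C^3N.\tag{4.3}$$

Next we bound $P$. Put $\eta_k=H-|v_k|$, again assuming $v_k\ge0$. A positive current $j$ has $\hat j\le\eta_k-j$, and therefore $j\le\eta_k+\sqrt{(j\hat j)_-}$. The left side of (4.2) is at least $-\eta_k$. By the Cauchy–Schwarz inequality,

$$|t_k|\le2J_++\sqrt D+\eta_k\le5r\eta_k+2\sqrt{3rCN_k}.$$

Thus $\zeta_k\hat\zeta_k\le t_k^2\le50r^2\eta_k^2+24rCN_k$. Each of the $2r^2$ currents satisfies $j\hat j\le H^2$. Also,

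$$\sum_k\omega_k\eta_k^2\le\sum_k\omega_k(H^2-v_k^2)\le H^2-\bar v^2.$$

These estimates give

$$P\le50r^2(H^2-\bar v^2)+2r^2H^2/C+24rCN.$$

Using (4.3), we obtain $\bar v^2+P/(50r^2)\le(1+1/C)U^2+66C^3N$. Division by $g^2$ proves (4.1), since $r/C<1/10$.

The last assertion follows from (4.3), $|j|\le2H+\sqrt{CN}$ and $|\zeta_k|\le2|t_k|+\sqrt{CN}$. □

We now connect many amplifiers without increasing the order of the handicap. The construction uses secret sharing by linear codes [18] and a finite form of the Kirszbraun–Minty extension idea [19].

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $\kappa$, there are a $P$-matrix $M\in P_*(\kappa)$, a box, and a finite family of diagonal nonlinearities with slopes in $[0,3]$, such that every randomized method making at most*

$$c\,\kappa^{1/3}/\log^{5/3}\kappa$$

*evaluations attains $E(z-z^*)\le\kappa^{-5}\Gamma$ with probability at most $1/3$ on some member of the family.*

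*Proof.* Choose the largest $r$ such that $C=2^r$ satisfies $5000r^2C^3\le\kappa$. Put

$$L=\lfloor C/(80r)\rfloor,\quad p=C^4,\quad q=6rL,\quad\delta=4r/C,\quad\Lambda=10C^2.$$

We show that $T\le L/8$ evaluations do not suffice.

*Step 1: units.* A unit has inputs $u_1,\dots,u_C$. Enumerate $\{\pm1\}^r$ as $s^1,\dots,s^C$. The unit contains an amplifier with input $\sigma=\sum_cu_cs^c$ and output $y$.

It also contains variables $\xi_2,\dots,\xi_C\in[0,2]$ of weight $\Lambda$. Put

$$o_1=u_1,\qquad o_c=o_{c-1}+\xi_c,\qquad\hat\xi_c=u_c-o_c,\qquad o=o_C.$$

If $u=0$, all conditions of the unit can be satisfied with $(y,o)=(0,0)$. If $u$ is the $c$th unit vector, they can be satisfied with $(y,o)=(\tau(s^c),1)$, by letting the $o_j$ be the running maxima of the inputs.

For arbitrary real values, put $d_c=\xi_c\hat\xi_c$ and $\nu_c=u_c-\xi_c$. Direct expansion gives

$$o_{c-1}+u_c=o_c+\nu_c,\qquad(o_{c-1}-u_c)^2=(o_c-\nu_c)^2+4d_c.$$

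Therefore

$$o_{c-1}^2+u_c^2=o_c^2+\nu_c^2+2d_c,\qquad |o_{c-1}|+|u_c|\le|o_c|+|\nu_c|+2\sqrt{(d_c)_+}.$$

With $R=\sum_c(\nu_c^2+(d_c)_+)$, summation yields

$$\|u\|_2^2=o^2+R+\sum_c(d_c)_+-2\sum_c(d_c)_-,\qquad\|u\|_1\le|o|+\sqrt{5CR}.$$

The second relation gives $\|u\|_1^2\le(1+1/C)o^2+5C(C+1)R$, and hence

$$(1+3r/C)\|u\|_1^2\le(1+\delta)o^2+\Lambda R.$$

Apply (4.1) with $U=\|u\|_1$ and eliminate $R$. With $P,N$ now taken over the whole unit,

$$y^2+(\Lambda-1-\delta)o^2+\frac P{50r^2}\le\Lambda\|u\|_2^2+100C^3N.\tag{4.4}$$

*Step 2: lines and paths.* Take $L$ layers. Each has one unit at every point of $\{0,\dots,p-1\}\times\mathbb Z_{Cp}$. For $1\le c\le C$ and $b\in\mathbb Z_{Cp}$, call $\{(i,ci+b):0\le i<p\}$ a *line* of slope $c$.

Each point lies on exactly one line of each slope. Distinct lines share at most one point, since $|(c-c')(i-i')|<Cp$. There are $C^6$ lines, which we label by $\mathbb F_2^{6r}$.

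Choose a binary linear code of length $p+q$ whose distance and dual distance both exceed $(p+q)/10$. For large $p$, a random code of rate $1/2$ has this property, because at most $2^{0.47(p+q)}$ words have weight at most $(p+q)/10$. Call the first $p$ bits of a codeword $w$ its *entries*. Its last $q$ bits form its *secret*, a list $\pi_1(w),\dots,\pi_L(w)$ of line labels. Since $q\le p/20$:

- distinct codewords differ in at least $p/20$ entries;
- the secret of a uniform codeword remains uniform given any set of at most $p/20$ entries.

A *path* is a sequence $\gamma=(w_1,\dots,w_L)$ of codewords. In layer $t$ it selects the line

$$a_t=\sum_{s<t}\pi_t(w_s).\tag{4.5}$$

At the $i$th point of this line, it prescribes the input $u$ to be the unit vector indexed by the slope, and the output to be $(y,o)=((-1)^{w_{t,i}},1)$. Elsewhere it prescribes zero inputs and outputs.

Let $u^\gamma$ collect these inputs over all units. Let $Y$ collect the scaled output forms $(y,\sqrt{\Lambda-1-\delta}\,o)$, and let $Y^\gamma$ be its prescribed value. Put $X^\gamma=(\sqrt\Lambda\,u^\gamma,e_\gamma)$, where $e_\gamma$ is a unit vector indexed by paths. We claim that

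$$\|X^\gamma-X^{\gamma'}\|_2^2\le\|Y^\gamma-Y^{\gamma'}\|_2^2.\tag{4.6}$$

Consider the left side minus the right side, for $\gamma\ne\gamma'$. The first layer with different codewords has a common line and contributes at most $-4p/20$. Any other layer with a common line contributes at most zero. In a layer with distinct lines, a point on just one line contributes $\delta$, and a common point contributes at most $2\Lambda$. The total is at most

$$2-p/5+L(2p\delta+2\Lambda)\le2-p/10+C^3<0.$$

*Step 3: the matrix.* For every path introduce a variable $\lambda_\gamma\in[0,2]$ of weight one. The inputs of the units are the linear forms $\sum_\gamma\lambda_\gamma u^\gamma$. Put

$$X=\sum_\gamma\lambda_\gamma X^\gamma,\qquad\bar Y=\sum_\gamma\lambda_\gamma Y^\gamma,\qquad\hat\lambda_\gamma=(Y^\gamma)^{\mathrm T}(2Y-\bar Y)-(X^\gamma)^{\mathrm T}X.$$

The nonlinearity of $\lambda_\gamma$ is the constant $\|Y^\gamma\|_2^2-\|X^\gamma\|_2^2$, which is the same for all paths. This defines $M$ independently of the hidden tables.

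For arbitrary values of the variables,

$$\sum_\gamma\lambda_\gamma\hat\lambda_\gamma=2\bar Y^{\mathrm T}Y-\|\bar Y\|_2^2-\|X\|_2^2\le\|Y\|_2^2-\|X\|_2^2.$$

Adding (4.4) over all units gives

$$\|\lambda\|_2^2+\frac{E_-(z)}{50r^2}\le100C^3E(z)\quad\text{for all }z.\tag{4.7}$$

Hence $M\in P_*(\kappa)$. If $E(z)=0$, then $\lambda=0$, so all inputs vanish. The amplifier variables vanish by Lemma 4.1(iii), and the inequalities $\xi_c\hat\xi_c\ge0$ force $\xi_c=0$ successively. Thus $M$ is a $P$-matrix.

*Step 4: the solution.* Assign an independent uniform codeword $w$ to every line in every layer. For a line of slope $c$, the table at its $i$th point has $\tau(s^c)=(-1)^{w_i}$. This defines all tables. Let $\gamma^*$ be the path obtained by following (4.5), with $w_t$ the codeword assigned to $a_t$ in layer $t$.

Take $\lambda=e_{\gamma^*}$. By Step 1, the conditions of all units can be satisfied with $Y=Y^{\gamma^*}$. The component of $Mz+\psi(z)$ belonging to $\lambda_\gamma$ then equals

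$$\tfrac12\big(\|Y^\gamma-Y^{\gamma^*}\|_2^2-\|X^\gamma-X^{\gamma^*}\|_2^2\big).$$

It is nonnegative by (4.6), and zero for $\gamma=\gamma^*$. We have therefore found the unique solution $z^*$.

Only the $LrCp^2$ variables $\zeta_k$ contribute to $\Gamma$, each at most $48$. So $\Gamma\le C^{10}$. By (4.7) applied to $z-z^*$, an output with $E(z-z^*)\le\kappa^{-5}\Gamma$ has $\|\lambda-e_{\gamma^*}\|_2<1/2$. Such an output identifies $\gamma^*$.

*Step 5: the number of evaluations.* Fix the random choices of the method. At each evaluation, reveal the table entries specified in Lemma 4.1(ii). Call a line *open* once more than $p/20$ of its entries have been read in this way, and then reveal its whole codeword. This only helps the method.

In each layer at most $3rTCp^2$ entries are read. The fraction of open lines is therefore at most $60rT/C\le1/2$. Conditional on everything revealed, the codewords remain independent, and the secret of each unopened line is uniform.

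Let $f$ be the first layer whose line $a_f$ on $\gamma^*$ is unopened, with $f=L+1$ if there is none. Suppose $f\le L$. The information already revealed determines $f$, $a_f$, and the sets of lines that will be open after the next evaluation.

Condition also on all codewords except that of $a_f$ in layer $f$. By (4.5), the lines $a_{f+1},\dots,a_L$ are then independent and uniform: each is a fresh component of this secret plus a function of the preceding lines. Thus $f$ advances by more than $k$ with probability at most $2^{-k}$. Its expected advance per evaluation is at most two.

By Markov's inequality, $f=L+1$ after $T$ evaluations with probability at most $2T/L\le1/4$. Otherwise the method identifies $\gamma^*$ with conditional probability at most $2^{-q}$. Its average success probability is below $1/3$, also after averaging over its random choices. Finally, $L$ has order $\kappa^{1/3}/\log^{5/3}\kappa$. □

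The dimension in Theorem 4.1 is exponential in a power of $\kappa$. A smaller arrangement of the same amplifiers shows that Theorem 3.2 is nearly optimal.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $n$, there are a $P$-matrix $M$ of order $n$, a box, and a finite family of diagonal nonlinearities with slopes in $[0,3]$, for which the handicap, $1/c(M)$ and $\Gamma$ are at most $n^{O(1)}$. Every randomized method making at most $cn/\log^3n$ evaluations attains $\|z-z^*\|_\infty\le n^{-4}$ with probability at most $1/3$ on some member of the family.*

*Proof.* Put $r=\lceil3\log_2n\rceil$ and $L=\lfloor n/(3r^3)\rfloor$. Take $L$ layers of $r$ amplifiers, with independent uniform tables. The $r$ outputs of a layer form the common input of the next. The first input is $(1,\dots,1)$, and these constants are absorbed into $\psi$. There are at most $n$ variables; pad the matrix with an identity block. Lemma 4.1(i) supplies a solution whose inputs follow the tables.

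For an arbitrary vector $z$, let $U_t$ be the maximum norm of the linear part of the input of layer $t$. Let $N_t$ be that layer's contribution to $E(z)$. Then $U_1=0$, and (4.1) gives

$$U_{t+1}^2\le(1+3r/C)U_t^2+100C^3N_t.$$

Hence $U_t^2\le200C^3E(z)$ for every $t$. By Lemma 4.1(iii), both $E_-(z)$ and $\|z\|_\infty^2$ are at most $n^{O(1)}E(z)$. Also $\Gamma\le48n$.

Call an input of a layer *open* when any of its table entries has been read, and then reveal all $r$ entries. For $T\le L-2$, each layer has at most $3r^2T\le n$ open inputs. Let $f$ be the first layer whose true input is unopened. The next true input is conditionally uniform, so an evaluation advances $f$ by more than one with probability at most $n/C$.

With probability at least $1-n^2/C$, we therefore have $f\le L-1$ at the end. The input of layer $f+1$ is then still uniform. It is encoded by the signs of that layer's currents $\alpha_{1l}$, whose magnitudes are at least $1/(2C)>n^{-4}$. The average success probability is at most $(n^2+1)/C<1/3$. □

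## 5. Concluding remarks

For weakly nonlinear complementarity problems on a known bounded box, the optimal exponent of the handicap in a dimension-free evaluation bound is $1/3$, when the dependence on the accuracy is polylogarithmic. Randomization does not improve this exponent. Under the SMMS criteria of [6], a logarithmic number of evaluations suffices, as for a single scalar equation. Unique solvability with polynomial conditioning can still require nearly $n$ evaluations.

These results count evaluations and assume exact solution of the model LCPs. They do not show a smaller running time than SMMS when $\varphi$ is cheap, and no numerical experiments were carried out. The exact logarithmic factors, and the joint dependence on $n$ and $\kappa$, remain open.

## Use of AI tools declaration

This article, including its proofs, was produced by an AI system.
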